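# A Short Proof of the Residual Bounds for Unlearning Features and Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features or labels are corrected after training, a closed-form update of the model can stand in for retraining. The main theorem of Warnecke, Pirch, Wressnegger and Rieck bounds the gradient residual of two such updates. In this paper, we obtain both bounds in a few lines from one identity, which compares the gradient after unlearning with the gradient before it. The first-order bound then needs only the triangle inequality, without second derivatives or convexity. The second-order bound needs one integral, and its constant is halved to the best possible value. Neither bound requires the model to be trained to optimality.

## I. Introduction

Learning models often outlive errors and sensitive entries in their training data. Warnecke et al. [1] remove the influence of such entries with a first-order or a second-order update of the parameters. Their main result, Theorem 1 in [1], bounds the *gradient residual* of each update, that is, the gradient of the corrected objective at the updated model.

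The original proof starts with a lemma that uses optimality to compute the gradient on the corrected data. It then performs a Taylor expansion for each update, introduces a Hessian at an intermediate point, and estimates the resulting matrix products.

Most of this work disappears if we prove a more general statement: *wherever the model starts, changing the data and applying the update leaves the gradient almost unchanged.* The change in the gradient can be read off from the definition of the objective. At a minimizer, it equals the residual.

**Contributions.** This view gives three results.

1. *A short proof.* We derive both bounds from one identity, with no auxiliary lemma and no cited estimate.
2. *A stronger theorem.* We drop optimality, strict convexity and the norm bound on the data. The first-order bound also covers non-convex losses, and the second-order bound improves by a factor of two.
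3. *Exact scope.* The statement in [1] leaves open how small the unlearning rate must be and which dataset defines the Hessian. We treat every reading, and give a counterexample and a corrected bound where the printed one fails.

**Roadmap.** Section II covers earlier work. Sections III and IV fix the setting and the updates, and Section V states the theorem. Limitations and conclusions follow in Sections VI and VII. The complete proof is Appendix A, and it does not depend on the other appendices.

## II. Related Work

Residual bounds for unlearning draw on two lines of research.

**Certified unlearning.** Guo et al. [2] bound the residual of a Newton step that removes data points, and Warnecke et al. [1] adapt their argument to features and labels. Both proofs write a difference of gradients as the Hessian at a single intermediate point times the step. This is not valid for vector-valued maps in general: for the gradient map $(u,v)\mapsto(u^2,v^3)$ between $(0,0)$ and $(1,1)$, it would require $2\eta=1=3\eta^2$. The gap can be repaired by integration.

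Both papers handle repeated updates by adding a linear term that makes the current model optimal. That device is the closest precursor of our formulation, in which optimality never enters.

**Newton's method.** The shortest earlier route we know to the second-order bound is the classical analysis of a Newton step; see Boyd and Vandenberghe [3, §9.5.3] and Nesterov [4, Lemma 1.2.4]. Koh et al. [5] apply it to data removal, Sekhari et al. [6] use a related estimate for unlearning, and Rubinstein and Hopkins [7] give a recent account with local refinements.

Our remainder integral and our bound on the step length come from this classical analysis. Estimating a gradient step by Lipschitz continuity is also standard. Our contribution is the arrangement that yields the whole theorem from these facts at once.

## III. Problem Setting

Let $D=(z_1,\dots,z_n)$ be a dataset, where each point is a vector of features and a label. For a loss $\ell$ that is differentiable in $\theta\in\mathbb R^p$, the objective is

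$$
L(\theta;D)=\sum_{i=1}^n \ell(z_i,\theta)+\frac{\lambda}{2}\|\theta\|^2+b^T\theta ,
$$

with $\lambda>0$ and a fixed vector $b$, possibly zero. Derivatives are taken in $\theta$. Norms are Euclidean for vectors and spectral for matrices.

**Corrections.** The corrected dataset is $D'=(\tilde z_1,\dots,\tilde z_n)$, where $\tilde z_i=z_i$ outside a set $Z$ of affected indices. We assume

$$\|\tilde z_i-z_i\|\le M\qquad\text{for all } i\in Z.$$

In [1], the $j$-th feature changes by at most $m_j$, and $M=\sum_j m_j$. This is a special case, because $\|\cdot\|_2\le\|\cdot\|_1$.

## IV. Update Steps for Unlearning

Fix a starting model $\theta$ and let

$$
g=\sum_{i\in Z}\big(\nabla\ell(\tilde z_i,\theta)-\nabla\ell(z_i,\theta)\big).
$$

Unlearning replaces $\theta$ by $\theta+\Delta$, with one of two choices for $\Delta$.

**First-order update.** For an unlearning rate $\tau\ge0$, the step is $\Delta=-\tau g$.

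**Second-order update.** For a convex, twice differentiable loss, the step is $\Delta=-H^{-1}g$ with $H=\nabla^2L(\theta;D')\succeq\lambda I$. The Hessian is taken on the corrected data, as in [2] and Algorithm 1 of [1], and as the proof in [1] requires. Appendix B treats the Hessian on $D$.

For either update, we study the change in the gradient,

$$
r=\nabla L(\theta+\Delta;D')-\nabla L(\theta;D).
$$

If $\theta$ is the minimizer $\theta^*$ of $L(\cdot\,;D)$, the last term vanishes and $r$ is the gradient residual of [1].

## V. Residual Bounds for Features and Labels

We can now state the main result.

**Theorem 1.** *Let $\theta$ be any model at which $\nabla\ell(z,\theta)$ is $\gamma_z$-Lipschitz in $z$.*

1. *If $\nabla\ell$ is $\gamma$-Lipschitz in the parameters, the first-order update satisfies*
$$\|r\|\le\big(|1-\tau\lambda|+\tau\gamma n\big)\,\gamma_zM|Z|.$$
*If, in addition, $\tau\lambda\le2$ or $\nabla L(\cdot\,;D')$ is itself $n\gamma$-Lipschitz, then*
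$$\|r\|\le(1+\tau\gamma n)\,\gamma_zM|Z|. \tag{1}$$

2. *If $\ell$ is convex and $\nabla^2\ell$ is $\gamma''$-Lipschitz in the parameters, the second-order update satisfies*
$$\|r\|\le\frac{\gamma''}{2}\Big(\frac{M\gamma_z}{\lambda}\Big)^2 n|Z|^2. \tag{2}$$

At $\theta=\theta^*$, inequality (1) is the first bound of Theorem 1 in [1], and (2) is its second bound with an extra factor $1/2$.

The condition for (1) loses nothing. In [1], the rate $\tau$ is a small constant, and the proof bounds the *regularized* Hessian by $n\gamma$. We show that either convention suffices by itself. Without them, (1) can fail for every $\tau>2/\lambda$ (Appendix C).

**Comparison of the proofs.** The table lists what each argument uses.

| Ingredient | Warnecke et al. [1] | Classical Newton route [3, 5, 7] | Appendix A |
|---|---|---|---|
| Bounds obtained | both | second only | both |
| Preliminary step using optimality | yes | yes | no |
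| Hessians in the first-order bound | yes | not covered | no |
| Taylor expansions | two | one | one |

**Multiple unlearning steps.** Since the starting model is arbitrary, the changes $r$ telescope over a sequence of updates. If the hypotheses hold at each iterate, the final gradient norm is at most the initial one plus the sum of the single-step bounds. This covers inexact training as well.

## VI. Limitations

Two points delimit what we claim.

**The classical remainder stays.** For the second-order bound alone, our gain over the textbook argument is modest, as both use the same integral. The larger savings lie in the first-order bound and in the setup shared by the two cases. Appendix C shows that (2) in turn implies Taylor's remainder inequality for convex functions, so every proof of (2) must establish that much.

**From residuals to certificates.** Theorems 2 and 3 in [1], adopted from [2], pass from a residual bound to certified unlearning by drawing $b$ at random. They are separate from Theorem 1, and we do not reprove them. As stated for arbitrary unlearning methods, they are false. Appendix D gives a counterexample and a standard way to obtain a valid certificate.

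## VII. Conclusion

The residual bounds for unlearning features and labels express that the updates nearly preserve the gradient of the objective. In this form, they follow from one identity, the triangle inequality and one integral. The shorter proof also needs fewer assumptions and gives the optimal second-order constant.

## Appendix

### A. Proof of Theorem 1

Let $F(w)=\sum_{i=1}^n\nabla\ell(\tilde z_i,w)$. By definition,

$$
\begin{aligned}
\nabla L(\theta+\Delta;D')&=F(\theta+\Delta)+\lambda(\theta+\Delta)+b,\\
\nabla L(\theta;D)&=F(\theta)-g+\lambda\theta+b .
\end{aligned}
$$

Subtracting gives

$$
r=(g+\lambda\Delta)+F(\theta+\Delta)-F(\theta). \tag{3}
$$

Each of the $|Z|$ terms of $g$ has norm at most $\gamma_zM$, so $\|g\|\le\gamma_zM|Z|$. It therefore suffices to bound $\|r\|$ in terms of $\|g\|$.

*Proof (Case 1).* We have $\Delta=-\tau g$, and $F$ is $n\gamma$-Lipschitz. Hence (3) gives

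$$\|r\|\le|1-\tau\lambda|\,\|g\|+n\gamma\tau\|g\|.$$

If $\tau\lambda\le2$, then $|1-\tau\lambda|\le1$ and (1) follows. If $\nabla L(\cdot\,;D')$ is $n\gamma$-Lipschitz, then (1) follows because, by (3), $r-g$ is the increment of this map from $\theta$ to $\theta+\Delta$. ∎

*Proof (Case 2).* The equation $H\Delta=-g$ reads $g+\lambda\Delta=-F'(\theta)\Delta$, and $F'(\theta)\succeq0$ by convexity. Its inner product with $\Delta$ gives $\lambda\|\Delta\|^2\le-g^T\Delta$, so $\|\Delta\|\le\|g\|/\lambda$. We insert the same equation into (3) and use that $F'$ is $n\gamma''$-Lipschitz:

$$
\|r\|=\Big\|\int_0^1\big(F'(\theta+t\Delta)-F'(\theta)\big)\Delta\,dt\Big\|
\le\frac{n\gamma''}{2}\|\Delta\|^2
\le\frac{n\gamma''}{2\lambda^2}\|g\|^2 .\qquad∎
$$

### B. Using the Hessian of the Original Data

The heuristic derivation of the second-order update in [1] uses $\nabla^2L(\theta;D)$. This choice costs an extra term, which reflects the known gap between influence functions and Newton steps [5, 7]. Under the assumptions on $\ell$ from both parts of Theorem 1, it satisfies

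$$
\|r\|\le\frac{\gamma''}{2}\Big(\frac{M\gamma_z}{\lambda}\Big)^2n|Z|^2+\frac{\gamma\gamma_zM|Z|^2}{\lambda}.
$$

*Proof.* Now $g+\lambda\Delta=-B\Delta$ with $B=\sum_i\nabla^2\ell(z_i,\theta)\succeq0$, so again $\|\Delta\|\le\|g\|/\lambda$. By (3), $r$ equals the integral in Case 2 plus $(F'(\theta)-B)\Delta$. The matrix $F'(\theta)-B$ is a sum of $|Z|$ differences of symmetric matrices with spectrum in $[0,\gamma]$. Its norm is thus at most $\gamma|Z|$. ∎

An extra term is necessary. Take $n=\lambda=1$, $b=0$ and $\ell(x,\theta)=\frac12(x\theta-1)^2$ for $x\in[\frac12,1]$, and replace $x=1$ by $\tilde x=\frac12$. Then $\theta^*=\frac12$, $g=\frac18$, $\Delta=-\frac1{16}$ and $r=\frac3{64}$. Since $\gamma''=0$, the bound printed in [1] would be zero. That bound must therefore be read with the Hessian on $D'$.

### C. Tightness of the Bounds

For the first two examples, let $p=1$, $b=0$ and $\ell(x,\theta)=h(\theta)-x\theta$, where $h$ is strictly convex and $h'(0)=0$. All points start at $x_i=0$, and $|Z|\ge1$ of them move to $M\in(0,1]$. Then $\theta^*=0$, $\gamma_z=1$ and $g=-M|Z|$.

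**The threshold for the rate.** Let $h(\theta)=\gamma\theta^2/2$. The first-order update gives $r=(1-\tau\lambda-\tau\gamma n)g$, which violates (1) whenever $\tau\lambda>2$.

**The second-order constant.** Let $h''(\theta)=\min\{\gamma''|\theta|,\gamma\}$ with $\gamma''>0$ and $\gamma\ge\gamma''M|Z|/\lambda$. Then $H=\lambda$, $\Delta=M|Z|/\lambda$ and $r=nh'(\Delta)=n\gamma''\Delta^2/2$. Equality holds in (2).

**The remainder inequality.** Let $f$ be convex on $\mathbb R^p$ with $\gamma''$-Lipschitz Hessian, and fix $\theta$ and $v$. Put $a=-(\nabla^2f(\theta)+\lambda I)v$ and $\ell(x,w)=f(w)+x\,a^Tw$. Take $n=1$, move $x$ from $0$ to $1$, and choose $b$ so that $\theta$ is optimal on the original data.

Then $M=1$, $\gamma_z=\|a\|$, and the second-order step is $\Delta=v$. Inequality (2) becomes

$$
\|\nabla f(\theta+v)-\nabla f(\theta)-\nabla^2f(\theta)v\|
\le\frac{\gamma''}{2}\Big\|v+\frac1\lambda\nabla^2f(\theta)v\Big\|^2 .
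$$

Letting $\lambda\to\infty$ yields Taylor's remainder inequality for $\nabla f$.

### D. Relation to Certified Unlearning

A method is $(\epsilon,\delta)$-certified if the distributions $P$ of its output and $Q$ of a retrained model satisfy $P(T)\le e^\epsilon Q(T)+\delta$ and $Q(T)\le e^\epsilon P(T)+\delta$ for all measurable sets $T$.

**A small residual alone does not certify.** Let $\ell$ be convex with Lipschitz gradient, and let $b$ have a density. Consider the method that recovers $b$ from $\nabla L(\theta^*;D)=0$, minimizes $L(\cdot\,;D')$, and rounds the result to a fixed grid. A fine grid makes its residual uniformly as small as desired.

The grid has probability one under this method. It has probability zero under retraining, because each grid point is the minimizer for exactly one $b$. The method is thus not certified for any $\delta<1$. The density of an output also depends on the Jacobian of the map from $b$ to that output, which Watkins and Arora [10] control in the related setting of private gradient descent.

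**Output noise does certify.** The following argument is standard [6, 8, 9]. Let $\ell$ be convex and $b=0$. Let $\theta'$ minimize $L(\cdot\,;D')$, and let $\epsilon'>0$ be a bound from Theorem 1 that holds at $\theta^*$ for all admissible corrections. With $d=\theta^*+\Delta-\theta'$, strong convexity gives $\lambda\|d\|^2\le r^Td$, so $\|d\|\le\epsilon'/\lambda$.

Suppose the noise-free model is kept internally, and every released model receives fresh noise $\xi$ with density proportional to $\exp(-\epsilon\lambda\|\xi\|/\epsilon')$. By the triangle inequality, the densities of $\theta^*+\Delta+\xi$ and $\theta'+\xi$ have a ratio in $[e^{-\epsilon},e^{\epsilon}]$. This variant is $(\epsilon,0)$-certified for both updates.
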